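\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\spn}{sp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

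\title{Tight Performance Bounds for Average Reward\\ Approximate Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate policy iteration is the template behind many policy-based reinforcement learning (RL) algorithms. For average-reward MDPs, its known performance bound multiplies the evaluation and improvement errors by $1/\gamma$, where $\gamma$ is the smallest stationary probability of any state under any policy. This factor is at least the number of states, and it is exponentially large even for a single queue. We replace it, for the last iterate of the same algorithm and under a weaker assumption, by a \emph{mean merging time} $\kappa$, which measures how soon all policies can be stopped in a common distribution. This quantity is at most $1/\gamma$, at most the distribution mismatch coefficient, at most the worst-case return time to any given state, and at most $16\,\tmix/\Gamma$, where $\Gamma$ is the total stationary mass shared by all policies. The constant in our bound cannot be improved, and the worst-case amplification for given $\tmix$ and $\Gamma$ is $\Theta(\tmix/\Gamma)$. In particular, no bound in terms of the mixing time alone exists.
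\end{abstract}

\section{Introduction}

Policy-based RL algorithms alternate between estimating the value function of a policy and moving to a policy that is nearly greedy for the estimate. Neither step is exact, so a basic question is how much the errors grow as the iteration proceeds. An answer for approximate policy iteration gives finite-time bounds for many such algorithms at once \cite{CM22}.

For discounted Markov Decision Processes (MDPs), the answer is classical \cite{BT96}. If the improvement error is at most $\epsilon$, the evaluation error is at most $\delta$, and the discount factor is $\alpha$, then
\begin{equation}\label{eq:BT}
\limsup_{k\to\infty}\ (1-\alpha)\|J^\alpha_*-J^\alpha_{\mu_k}\|_\infty\le H_\alpha(\epsilon+2\alpha\delta),\qquad H_\alpha=\frac1{1-\alpha}.
\end{equation}
On the scale of reward per step, errors are thus amplified by the horizon, and nothing survives the limit $\alpha\to1$. Murthy, Moharrami and Srikant \cite{MMS23} gave the first bound for the average reward itself. If every policy induces an irreducible chain with positive diagonal, and $\gamma$ is a lower bound on all stationary probabilities, they prove a finite-time bound whose limit is
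\begin{equation}\label{eq:MMS}
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\frac{(1+\gamma)\epsilon+2\delta}{\gamma}.
\end{equation}
The factor $1/\gamma$ is determined by the rarest state, however little that state matters. It grows with the state space, so \eqref{eq:MMS} is weakest in the large problems that call for approximation. As noted in \cite{MMS23}, analyses of slowly changing policies involve mixing times instead. Our aim is to identify what plays the role of the horizon in average-reward approximate policy iteration, and to decide whether the mixing time can do so.

\subsection{Contributions}

Let $g(s)$ be the smallest stationary probability of state $s$ over all policies. Then $\gamma=\min_s g(s)$, and we write $\Gamma=\sum_s g(s)$. Our results are the following.
\begin{itemize}
\item We assume only that some state is recurrent under every policy. For the algorithm of \cite{MMS23}, we prove a finite-time bound with a geometrically decaying transient and the limit
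\[
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\kappa\,(\epsilon+2\delta).
\]
\item We show that $\kappa$ is simultaneously bounded by $1/\gamma$, by the distribution mismatch coefficient, by return times, and by $16\,\tmix/\Gamma$. For a controlled queue with $n$ states, $\kappa\le6$ whereas $1/\gamma\ge3^{n-1}$.
\item We give matching lower bounds. The constant multiplying $\kappa$ cannot be reduced, and four-state MDPs show that the order $\tmix/\Gamma$ is attained. The algorithm can stay far from optimal under arbitrarily small errors even when the Bellman operator halves the span.
\item The main tool is a factorization $I-P_\mu=(I-W_\mu)(I-R)$ in which $W_\mu$ is nonnegative and transient, and $R$ is a Markov kernel that does not depend on the policy. It turns the average-reward problem exactly into a total-reward problem whose horizon is $\kappa$.
\item We carry the bound over to greedy, softmax and mirror descent updates with random errors. For mirror descent, $\kappa$ takes the place of the mismatch coefficient in the recent analysis of \cite{AE26}.
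\end{itemize}

\subsection{Related Work}

The closest work is \cite{MMS23}, whose algorithm and error model we keep unchanged. Later last-iterate bounds for average-reward problems concern policy mirror descent and are governed by distribution mismatch coefficients; see \cite{AE26} for ergodic MDPs and \cite{LR26} for multichain MDPs. We compare with \cite{AE26} in Section~\ref{sec:compare}. Amplification can also be avoided by changing the algorithm. Small mirror descent steps do so for an averaged or random iterate at a sublinear rate \cite{Politex,LWL22}, and switching actions only when the improvement is certain does so in discounted problems \cite{CAPI}. Our lower bounds concern approximate policy iteration and do not apply to these methods.

Exact reductions from average to discounted reward go back to Ross \cite{Ross68}. Akian and Gaubert \cite{AG13} gave one that preserves policy iteration and whose horizon is the largest mean return time to a renewal state; see also \cite{FH15}. They used it to count exact iterations, and the return-time case of our bound could be derived from it. Our reduction does not regenerate at a single state, and this is what permits the bounds by the mismatch coefficient and by $\tmix/\Gamma$. Its algebraic step, which solves one auxiliary MDP per state, is of the same kind as the canonical forms for hidden Minkowski and generalized P-matrices in \cite{ML89,Mor12}. Merging times are modeled on the stopping rules and the forget time of a single Markov chain \cite{LW95,ALW97}. We also use the known link between mixing and hitting large sets \cite{ALW97,PS15}.

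\section{Model and Preliminaries}

\subsection{Average Reward Formulation}

The MDP has a finite state space $\St$ with $|\St|=n$, a finite action space $\A$, transition probabilities $P(s'|s,a)$ and rewards $r(s,a)$. Let $\Pi$ be the set of randomized stationary policies and $\Pi_d$ the deterministic ones. A policy $\mu$ induces a transition matrix $P_\mu$, a reward vector $r_\mu$ and a chain $(X_m)_{m\ge0}$; expectation for the chain started at $s$ is $\E^\mu_s$. Distributions are row vectors, $\e_j$ is the indicator column vector of state $j$, and $\spn(h)=\max h-\min h$. Vector inequalities hold entrywise. The Bellman operators are $\T_\mu h=r_\mu+P_\mu h$ and $\T h=\max_\mu\T_\mu h$.

Every MDP in this paper is unichain, so $P_\mu$ has a unique stationary distribution $\pi_\mu$. The average reward is $J_\mu=\pi_\mu r_\mu$, and a relative value function $h_\mu$ is any solution of $J_\mu\one+h_\mu=\T_\mu h_\mu$. We use the following standard fact \cite[Section 8.4]{Put94}. In a finite unichain MDP, the equation $J^*\one+h^*=\T h^*$ has a solution, $J^*=\max_{\mu\in\Pi}J_\mu$, and every policy that is greedy for $h^*$ attains this maximum. We fix an optimal $\mu^*\in\Pi_d$ and write $\pi^*=\pi_{\mu^*}$.

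Define the row vector $g$ and the constants $\gamma$, $\Gamma$ and $\chi$ by
\[
g(s)=\min_{\mu\in\Pi}\pi_\mu(s),\qquad \gamma=\min_s g(s),\qquad \Gamma=\sum_s g(s),\qquad \chi=\max_{s:\,\pi^*(s)>0}\frac{\pi^*(s)}{g(s)}.
\]
We call $\Gamma$ the \emph{common mass} and $\chi\in[1,\infty]$ the \emph{mismatch coefficient}. Note that $\chi\le1/\gamma$. The mixing time $\tmix$ is the least $t\ge1$, if there is one, such that $\|P_\mu^t(s,\cdot)-\pi_\mu\|_{\TV}\le1/4$ for all $s$ and all $\mu\in\Pi_d$; otherwise $\tmix=\infty$. Finally, let
\[
d=\max_{s,a,b}\|P(\cdot|s,a)-P(\cdot|s,b)\|_{\TV},\qquad
\bar d=\max_{s,s',a,b}\|P(\cdot|s,a)-P(\cdot|s',b)\|_{\TV}.
\]
Then $d\le\bar d\le1$, and $\bar d$ is the usual span contraction coefficient of $\T$.

\subsection{Relationship to the Discounted Reward MDP}\label{sec:disc}

Discounted problems are special cases of average-reward problems. Given a discounted MDP and a state $z$, modify the dynamics so that each step restarts at $z$ with probability $1-\alpha$. Comparing the Bellman equations shows that, in the modified MDP,
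\[
h_\mu=J^\alpha_\mu,\qquad J_\mu=(1-\alpha)J_\mu^\alpha(z),\qquad d\le\alpha,
\]
and that the two problems have the same $\epsilon$-greedy policies for every value estimate. The factor $H_\alpha$ in \eqref{eq:BT} is the mean time until a restart. At that time, the law of the state is the same under every policy. We will see that this is the only property of a restart that matters.

\section{Approximate Policy Iteration for Average Reward}

\begin{assumption}\label{as:main}
There is a state $z$ that can be reached from every state under every $\mu\in\Pi_d$.
\end{assumption}

The same then holds for all $\mu\in\Pi$, since the support of a randomized policy contains a deterministic one. Equivalently, the MDP is unichain and $\Gamma>0$. Periodic chains and transient states are allowed, so $\gamma$ may be zero, and no transformation of the MDP is needed.

\begin{definition}[Merging time]\label{def:c}
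For $s\in\St$, let $c(s)$ be the infimum of those $t$ for which some distribution $\nu$ has the following property: for every $\mu\in\Pi_d$ there is a randomized stopping time $\tau\ge1$ of the chain $P_\mu$ started at $s$ such that $\E^\mu_s\tau\le t$ and $X_\tau$ has law $\nu$. We set
\[
\kappa=\sum_s\pi^*(s)\,c(s),\qquad \cmax=\max_s c(s),
\]
and call $\kappa$ the \emph{mean merging time}.
\end{definition}

The stopping time may depend on the policy, but its law $\nu$ at stopping may not. The next lemma supplies the contraction that the Bellman operator lacks. All proofs are in the appendix.

\begin{lemma}[Factorization]\label{lem:fact}
Under Assumption~\ref{as:main}, there are a stochastic matrix $R$ and nonnegative matrices $W_\mu$, $\mu\in\Pi$, each of spectral radius less than one, such that for every $\mu\in\Pi$,
\begin{equation}\label{eq:fact}
I-P_\mu=(I-W_\mu)(I-R),\qquad (I-W_\mu)c=\one,\qquad \pi_\mu(I-W_\mu)=g.
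\end{equation}
These matrices do not depend on the rewards. Moreover, $gR=g$ and
\begin{equation}\label{eq:kac}
\sum_s g(s)\,c(s)=1.
\end{equation}
\end{lemma}

Identity \eqref{eq:kac} is an analogue of Kac's return time formula for a controlled chain. When $\gamma>0$, it shows that $\kappa$ is an \emph{average} of the ratios $\pi^*(s)/g(s)$, with weights $g(s)c(s)$, whereas $\chi$ is their maximum.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\kappa\le\chi\le1/\gamma$.
\item For all states $s$ and $z$, $c(s)\le\max_{\mu\in\Pi_d}\E_s^\mu\min\{m\ge1:X_m=z\}$.
\item $1/\Gamma\le\cmax\le16\,\tmix/\Gamma$.
\end{enumerate}
\end{lemma}

\subsection{The Approximate Policy Iteration Algorithm}

We study the algorithm of \cite{MMS23}. Any normalization of $h_{\mu_{k+1}}$ may be used.

\begin{algorithm}[H]
\caption{Approximate Policy Iteration}\label{alg:api}
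\begin{algorithmic}
\State Input: $h_0\in\Real^n$
\For{$k=0,1,2,\ldots$}
\State Choose $\mu_{k+1}\in\Pi$ with $\|\T h_k-\T_{\mu_{k+1}}h_k\|_\infty\le\epsilon$ \Comment{Improvement}
\State Choose $h_{k+1}$ with $\|h_{k+1}-h_{\mu_{k+1}}\|_\infty\le\delta$ \Comment{Evaluation}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Bounds for Approximate Policy Iteration}

Write $W_*=W_{\mu^*}$, and let
\[
\eta=\epsilon+2d\delta,\qquad \omega_j=\pi^*W_*^j\one,\qquad K=\min\{\chi,\cmax\}<\infty.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the weights $\omega_j$ satisfy
\begin{equation}\label{eq:weights}
1=\omega_0\ge\omega_1\ge\cdots\ge0,\qquad \sum_{j\ge0}\omega_j=\kappa,\qquad \omega_j\le(1-1/K)^j.
\end{equation}
Every run of Algorithm~\ref{alg:api} satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
J^*-J_{\mu_{k+1}}\le\underbrace{(\epsilon+2d\delta)\sum_{j=0}^{k-1}\omega_j}_{\text{approximation error}}
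+\underbrace{\omega_k\big(\spn(\T h_0-h_0)+\epsilon\big)}_{\text{initial condition error}}.
\end{equation}
The inequality also holds if each $\omega_j$ is replaced by $(1-1/\chi)^j$ and $\spn(\T h_0-h_0)$ is replaced by $J^*-\min(\T h_0-h_0)$.
\end{theorem}

\noindent\textbf{Interpretation of the Bound:} An error made $j$ iterations ago has weight $\omega_j$. These weights decay geometrically and their total is $\kappa$, which can be much smaller than $K$. Since $\chi\le1/\gamma$, the last sentence of the theorem implies the finite-time bound of \cite[Theorem 3.3]{MMS23} at every $k$. The improvement comes from \eqref{eq:main}, whose limit is as follows.

\begin{corollary}\label{cor:asymp}
Under Assumption~\ref{as:main}, every run of Algorithm~\ref{alg:api} satisfies
\[
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\kappa\,(\epsilon+2d\delta)
\le\min\Big\{\chi,\ \frac{16\,\tmix}{\Gamma}\Big\}(\epsilon+2\delta).
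\]
\end{corollary}

For the MDP of Section~\ref{sec:disc}, Lemma~\ref{lem:bounds}(b) gives $\kappa\le H_\alpha$. The corollary therefore contains both \eqref{eq:BT} and \eqref{eq:MMS}.

\begin{example}\label{ex:queue}
Consider a queue with lengths $0,\dots,n-1$ and arbitrary rewards. Unless it is full, it grows by one with probability $1/4$. Unless it is empty, it shrinks by one with probability $1/2$ (slow service) or $3/4$ (fast service). Otherwise it is unchanged. The drift away from state $0$ is at most $-1/4$, so Lemma~\ref{lem:bounds}(b) gives $c(s)\le4s$ for $s\ge1$ and $c(0)\le2$. Since $\pi^*(s+1)\le\pi^*(s)/2$, the mean length under $\pi^*$ is at most one. Hence $\kappa\le6$ for every $n$.

On the other hand, always serving fast shows that $g(s)\le3^{-s}$, so $1/\gamma\ge3^{n-1}$. If $\mu^*$ serves slowly at lengths up to $b$, then $\chi\ge\frac12(3/2)^b$. The worst-case time to reach any fixed state is at least $(n-1)/2$.
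\end{example}

\subsection{Tightness of the Bounds}

\begin{theorem}\label{thm:lower}
Let $\epsilon,\delta\ge0$.
\begin{enumerate}[label=(\alph*)]
\item For every $H>1$ and every integer $L\ge1$, there are an MDP satisfying Assumption~\ref{as:main}, with $\kappa\le H$ and $d=1-1/H$, and a run of Algorithm~\ref{alg:api} such that
\[
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})=\big(1-(1-1/H)^L\big)\,H\,(\epsilon+2d\delta).
\]
\item For every integer $t\ge4$ and every $\Gamma_0\in(0,1/6]$, there are an MDP with four states and two actions, with $\tmix\le t$, $\Gamma\ge\Gamma_0$, $d\ge3/8$ and $\bar d\le1-2/t$, and a run such that
\[
J^*-J_{\mu_k}\ge\frac{t}{48\,\Gamma_0}\,(\epsilon+2d\delta)\qquad\text{for all }k\ge1.
\]
In this MDP, every policy induces an irreducible chain with positive diagonal.
\end{enumerate}
\end{theorem}

Letting $L\to\infty$ in (a) shows that the first inequality of Corollary~\ref{cor:asymp} has the best possible constant. This part adapts the discounted example of \cite{BT96}. Part (b) matches the bound $16\,\tmix/\Gamma$ up to a universal constant, within the class of MDPs considered in \cite{MMS23}. Taking $t=4$ and $\Gamma_0\to0$ shows that the amplification is unbounded over MDPs with $\tmix\le4$ and $\bar d\le1/2$. The value $1/2$ is the exact threshold.

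\begin{proposition}\label{prop:span}
If $\bar d<1/2$, then $\limsup_k(J^*-J_{\mu_k})\le(\epsilon+2d\delta)/(1-2\bar d)$ for every run of Algorithm~\ref{alg:api}, whether or not Assumption~\ref{as:main} holds.
\end{proposition}

Our tightness statements are worst-case statements over classes of MDPs. We do not claim that the factor $\kappa$ is attained in each individual MDP.

\section{Application to Reinforcement Learning}

RL algorithms usually estimate $Q_\mu(s,a)=r(s,a)-J_\mu+\sum_{s'}P(s'|s,a)h_\mu(s')$, and their errors are random and vary with time. Following \cite{CM22,MMS23}, we first analyze a generic scheme. Assumption~\ref{as:main} holds throughout this section.

\begin{algorithm}[H]
\caption{Generic Policy-Based Algorithm}\label{alg:rl}
\begin{algorithmic}
\State Input: $\mu_0\in\Pi$
\For{$k=0,1,\ldots,T-1$}
\State Compute an estimate $Q_k$ of $Q_{\mu_k}$ from samples
\State Compute $\mu_{k+1}\in\Pi$ from $Q_k$ and $\mu_k$
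\EndFor
\end{algorithmic}
\end{algorithm}

Let $B_0=\max(\T h_{\mu_0}-h_{\mu_0})-J_{\mu_0}$, and define the errors
\[
\delta_k=\min_{b\in\Real}\|Q_k-Q_{\mu_k}-b\one\|_\infty,\qquad
\epsilon_k=\max_s\Big(\max_aQ_k(s,a)-\sum_a\mu_{k+1}(a|s)Q_k(s,a)\Big).
\]

\begin{proposition}\label{prop:rl}
For every $T\ge1$, Algorithm~\ref{alg:rl} satisfies
\[
\E[J^*-J_{\mu_T}]\le\underbrace{\omega_TB_0}_{\text{initial condition}}
+\underbrace{2\sum_{j=0}^{T-1}\omega_j\,\E[\delta_{T-1-j}]}_{\text{evaluation}}
+\underbrace{\sum_{j=0}^{T-1}\omega_j\,\E[\epsilon_{T-1-j}]}_{\text{improvement}}.
\]
\end{proposition}

\subsection{Performance Bounds for RL Algorithms}

The following corollaries apply to any critic with $\E[\delta_k]\le\bar\delta$ for all $k$.

\begin{corollary}[Greedy update]\label{cor:greedy}
Suppose that $\|Q_k\|_\infty\le B$ for all $k$, and let $\beta\ge1$. Let $\mu_{k+1}$ play a uniform action with probability $1/\beta$ and a maximizer of $Q_k(s,\cdot)$ otherwise. Then
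\[
\E[J^*-J_{\mu_T}]\le(1-1/K)^TB_0+\kappa\Big(\frac{2B}{\beta}+2\bar\delta\Big).
\]
\end{corollary}

\begin{corollary}[Softmax update]\label{cor:soft}
If $\mu_{k+1}(a|s)\propto\exp(\beta Q_k(s,a))$ with $\beta>0$, then
\[
\E[J^*-J_{\mu_T}]\le(1-1/K)^TB_0+\kappa\Big(\frac{\log|\A|}{\beta}+2\bar\delta\Big).
\]
\end{corollary}

\begin{corollary}[Mirror descent update]\label{cor:md}
Let $\mu_0$ be uniform and $\mu_{k+1}(a|s)\propto\mu_k(a|s)\exp(\beta_kQ_k(s,a))$, where $\beta_k=\beta_0(1-\theta)^{-k}$ with $\beta_0>0$ and $\theta\in(0,1)$. Then
\[
\E[J^*-J_{\mu_T}]\le(1-\theta/K)^{T-1}\Big(B_0+\frac{\log|\A|}{\beta_0}\Big)+\frac{2\kappa\bar\delta}{\theta}.
\]
\end{corollary}

\begin{remark}
In the corresponding results of \cite{MMS23}, $\gamma$ is the smallest stationary probability of a state-action pair under the iterates. For the greedy update with $|\A|\ge2$, this is at most $1/(\beta|\A|)$, so the factor $1/(\gamma\beta)$ in their improvement term does not vanish as $\beta\to\infty$. Our constants $\kappa$ and $K$ do not depend on $\beta$. The number of samples needed to reach a given $\bar\delta$ can still depend on $\beta$.
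\end{remark}

\subsection[Comparison with other work]{Comparison with \cite{AE26}}\label{sec:compare}

Arda and Eryilmaz \cite{AE26} analyze mirror descent with geometrically growing steps in irreducible, aperiodic MDPs. When the critic error is uniformly at most $\delta$, they prove convergence at rate $1-1/\bar\chi$ to the floor $2(\bar\chi+1)\delta$. Here $\bar\chi$ is a bound on $\|\pi^*/\pi_{\mu_k}\|_\infty$ along the run, and the smallest value valid for all policies is $\chi$.
\begin{itemize}
\item With doubling steps, Corollary~\ref{cor:md} gives the floor $4\kappa\delta$, and faster growth brings it arbitrarily close to $2\kappa\delta\le2\chi\delta$. In Example~\ref{ex:queue}, the floor with doubling steps is at most $24\delta$, while $\chi$ can be exponential in $n$. Our bound also applies when $\chi=\infty$.
\item On a particular run, their coefficient may be smaller than $\kappa$. They also treat mean-square critic errors and give sample complexity bounds, which we do not.
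\end{itemize}

\section{Conclusions}

In average-reward approximate policy iteration, the mean merging time plays the role that the horizon plays under discounting. It yields a bound with an optimal constant that contains the discounted bound and the earlier average-reward bound, and it determines the worst-case dependence on the mixing time and the common mass. Extending the factorization to countable state spaces and to errors measured in weighted norms remains open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fact}}

\paragraph{Step 1: construction.}
For each state $j$, consider the problem of minimizing the long-run fraction of time spent at $j$. Its value is $g(j)$, so there is $u_j\in\Real^n$ with
\begin{equation}\label{eq:aux}
g(j)+u_j(s)=\e_j(s)+\min_a\sum_{s'}P(s'|s,a)u_j(s')\qquad\text{for all }s.
\end{equation}
Normalize $\min u_j=0$, and let $\mu^{[j]}\in\Pi_d$ attain the minimum at every state. Let $U$ be the matrix with columns $u_j$. Define $W_\mu$ column by column:
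\[
W_\mu\e_j=P_\mu u_j-P_{\mu^{[j]}}u_j\ \ge0.
\]
In particular, $W_{\mu^{[j]}}\e_j=0$. Equation \eqref{eq:aux} says that
\begin{equation}\label{eq:IW}
I-W_\mu=(I-P_\mu)U+\one g.
\end{equation}
Multiplying on the left by $\pi_\mu$ gives $\pi_\mu(I-W_\mu)=g$.

\paragraph{Step 2: the spectral radius.}
If $P_\mu f\ge f$, the maximizers of $f$ form a closed set for $P_\mu$. By Assumption~\ref{as:main}, this set contains $z$. In the same way, $P_\mu f\le f$ implies that $z$ minimizes $f$.

Suppose that $W_\mu$ has spectral radius $\lambda\ge1$. By the Perron--Frobenius theorem, $W_\mu v=\lambda v$ for some nonzero $v\ge0$. Then $0\le gv=(1-\lambda)\pi_\mu v\le0$, so $g(j)=0$ whenever $v(j)>0$. By \eqref{eq:IW}, $(I-P_\mu)Uv=(1-\lambda)v\le0$, so $z$ maximizes $Uv$. For each $j$ with $v(j)>0$, equation \eqref{eq:aux} reads $u_j=\e_j+P_{\mu^{[j]}}u_j$. Hence $z$ minimizes $u_j$, which gives $u_j(z)=0$, while $u_j(j)\ge1$. For any such $j$ we get $(Uv)(j)\ge v(j)>0=(Uv)(z)$, a contradiction. Therefore the spectral radius is less than one, and
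\[
N_\mu:=(I-W_\mu)^{-1}=\sum_{m\ge0}W_\mu^m\ \ge I.
\]

\paragraph{Step 3: the factorization.}
Consider the linear map $v\mapsto(Uv\bmod\one,\ gv)$ from $\Real^n$ to $(\Real^n/\Real\one)\times\Real$. It is injective by \eqref{eq:IW} and Step 2, and both spaces have dimension $n$. Write its inverse as $(h,J)\mapsto Zh+J\hat c$, where $Z$ is a matrix with $Z\one=0$ and $\hat c\in\Real^n$. This means that $UZh-h$ and $U\hat c$ are constant vectors, $gZ=0$, and $g\hat c=1$. By \eqref{eq:IW}, for every $\mu$,
\[
(I-W_\mu)Z=I-P_\mu,\qquad (I-W_\mu)\hat c=\one.
\]
Put $R=I-Z$, so that $R\one=\one$ and $gR=g$. To compute column $j$ of $R$, take $\mu=\mu^{[j]}$. Then $N_\mu\e_j=\e_j$, and
\[
R\e_j=\e_j-N_\mu(I-P_\mu)\e_j=N_\mu P_\mu\e_j\ge0.
\]
Thus $R$ is stochastic. It remains to prove that $c=\hat c$.

\paragraph{Step 4: $c\ge\hat c$.}
Let $t$ and $\nu$ be as in Definition~\ref{def:c} for the state $s$. Apply optional stopping to \eqref{eq:aux} under $\mu^{[j]}$, with the stopping time $\tau\ge1$ belonging to that policy:
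\[
u_j(s)-\nu u_j=\E_s^{\mu^{[j]}}\sum_{m<\tau}\big(\e_j(X_m)-g(j)\big)\ge\e_j(s)-t\,g(j).
\]
Multiply by $\hat c(j)$, which is positive because $\hat c=N_\mu\one$, and sum over $j$. Since $U\hat c$ is constant and $g\hat c=1$, the result is $0\ge\hat c(s)-t$.

\paragraph{Step 5: $c\le\hat c$.}
We use a local stopping rule in the sense of \cite{LW95}. Fix $s$ and $\mu$, and let $\nu=\e_s^\top R$ and $y=\e_s^\top(N_\mu-I)\ge0$. Row $s$ of $N_\mu(I-P_\mu)=I-R$ gives $y+\nu=(\e_s^\top+y)P_\mu$. Let $\Theta$ be diagonal with entries $y(i)/(y(i)+\nu(i))$, where $0/0=0$. At each time $m\ge1$, continue with probability $\Theta(X_m,X_m)$, and let $\tau$ be the time of stopping.

We have $y=(\e_s^\top+y)P_\mu\Theta$. Iterating this identity gives $y':=\sum_{m\ge1}\e_s^\top(P_\mu\Theta)^m\le y$. Hence $\E_s^\mu\tau=1+y'\one\le1+y\one=\hat c(s)$. The law of $X_\tau$ is
\[
(\e_s^\top+y')P_\mu(I-\Theta)\le(y+\nu)(I-\Theta)=\nu.
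\]
Both sides are probability vectors, so they are equal. As $\nu$ does not depend on $\mu$, we conclude that $c(s)\le\hat c(s)$. \qed

\subsection{Proof of Lemma~\ref{lem:bounds}}

If $\chi<\infty$, then $\pi^*\le\chi g$, so $\kappa\le\chi\,gc=\chi$. This proves (a). For (b), take $\nu$ to be the point mass at $z$ in Definition~\ref{def:c}. The lower bound in (c) follows from $1=gc\le\Gamma\cmax$.

For the upper bound in (c), let $t=\tmix<\infty$. Multiplying \eqref{eq:IW} by $N_\mu$ gives $I=(I-R)U+cg$. Apply this to $\one$. Since $U\ge0$ and $R$ is stochastic,
\[
\Gamma c=\one+RU\one-U\one\le\big(1+\max U\one\big)\one.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:rowsum}
\sum_ju_j(s)\le16t-1\qquad\text{for every }s.
\end{equation}

\paragraph{Step 1: hitting large sets.}
For $\mu\in\Pi_d$, the largest total variation distance between two rows of $P_\mu^m$ is submultiplicative in $m$ \cite[Section 4.4]{LP17}, and it is at most $1/2$ for $m=t$. It is thus at most $\psi(m):=2^{-\lfloor m/t\rfloor}$, and so is the distance from any row to $\pi_\mu$. Note that $\sum_{m\ge0}\psi(m)=2t$.

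For $F\subseteq\St$, let $\sigma_F=\min\{m\ge0:X_m\in F\}$ and $\varphi=\sum_{m\ge0}(P_\mu^m\one_F-\pi_\mu(F)\one)$. Then $\spn(\varphi)\le2t$, and $P_\mu\varphi-\varphi=\pi_\mu(F)$ outside $F$. Optional stopping at $\sigma_F\wedge m$ gives $\pi_\mu(F)\,\E_s^\mu[\sigma_F\wedge m]\le2t$. Consequently,
\begin{equation}\label{eq:hit}
\pi_\mu(F)\ge\tfrac12\quad\Longrightarrow\quad\E_s^\mu\sigma_F\le4t\ \text{ for all }s.
\end{equation}

\paragraph{Step 2: every policy soon makes $u_j$ small.}
Fix $\mu\in\Pi_d$ for the rest of the proof. Let $F_j=\{s:u_j(s)\le4t\,g(j)\}$ and $\sigma_j=\sigma_{F_j}$. We claim that $\E_s^\mu\sigma_j\le4t$ for all $s$ and $j$.

Let $\mu'\in\Pi_d$ agree with $\mu^{[j]}$ on $F_j$ and with $\mu$ elsewhere. Suppose that $\pi_{\mu'}(\St\setminus F_j)\ge1/2$, and start the chain $P_{\mu'}$ at a zero of $u_j$. By \eqref{eq:hit}, it leaves $F_j$ at a time $\sigma$ of mean at most $4t$. On $F_j$, equation \eqref{eq:aux} gives $P_{\mu'}u_j\le u_j+g(j)$, so $\E\,u_j(X_\sigma)\le4t\,g(j)$. This contradicts $X_\sigma\notin F_j$. Hence $\pi_{\mu'}(F_j)>1/2$, and \eqref{eq:hit} gives $\E_s^{\mu'}\sigma_j\le4t$. The claim follows because $\mu'=\mu$ outside $F_j$.

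\paragraph{Step 3: summing over $j$.}
By \eqref{eq:aux}, $P_\mu u_j\ge u_j-\e_j$. With probabilities taken under $\mu$ from $s$, optional stopping at $\sigma_j$ gives
\[
u_j(s)\le4t\,g(j)+\sum_{m\ge0}\Pr(X_m=j,\ \sigma_j>m).
\]
Let $i=\lfloor m/2\rfloor$. Since $\{\sigma_j>m\}\subseteq\{\sigma_j>i\}$, the Markov property at time $i$ gives
\[
\Pr(X_m=j,\ \sigma_j>m)\le\pi_\mu(j)\Pr(\sigma_j>i)+\E\big[\big(P_\mu^{m-i}(X_i,j)-\pi_\mu(j)\big)^+\big].
\]
Sum over $j$ and $m$. The first terms add up to $2\sum_j\pi_\mu(j)\E\sigma_j\le8t$. The second terms add up to at most $\sum_{m\ge0}\psi(\lceil m/2\rceil)=4t-1$. Therefore $\sum_ju_j(s)\le4t\Gamma+12t-1$, and \eqref{eq:rowsum} follows from $\Gamma\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\paragraph{The weights.}
By \eqref{eq:fact}, $\omega_j=\pi^*W_*^j(I-W_*)c=gW_*^jc$ and $\sum_j\omega_j=\pi^*N_{\mu^*}\one=\kappa$. We also have
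\[
\pi^*W_*=\pi^*-g\le(1-1/\chi)\pi^*,\qquad W_*c=c-\one\le(1-1/\cmax)c.
\]
Apply the first inequality to $\omega_j=\pi^*W_*^j\one$ and the second to $\omega_j=gW_*^jc$. This gives $\omega_{j+1}\le(1-1/K)\omega_j$, which proves \eqref{eq:weights}.

\paragraph{Advantages.}
For $k\ge1$, let $(f_k,J_k)=(h_{\mu_k},J_{\mu_k})$. Let $f_0=h_0$ and $J_0=\min(\T h_0-h_0)$. Define
\[
A_k=\T f_k-f_k-J_k\one,\qquad a_k=\T_{\mu^*}f_k-f_k-J_k\one,\qquad p_k=\T_{\mu_{k+1}}f_k-f_k-J_k\one.
\]
Then $A_k\ge0$ and $A_k\ge a_k$. If $\mu'$ is greedy for $f_k$, then
\[
A_k-p_k=\T_{\mu'}h_k-\T_{\mu_{k+1}}h_k+(P_{\mu'}-P_{\mu_{k+1}})(f_k-h_k)\le\big(\epsilon+d\,\spn(f_k-h_k)\big)\one.
\]
With $\eta_0=\epsilon$ and $\eta_k=\eta$ for $k\ge1$, we obtain
\begin{equation}\label{eq:adv}
p_k+\eta_k\one\ \ge\ A_k\ \ge\ \max\{a_k,0\}.
\end{equation}

\paragraph{Change of variables.}
Let $v_k=(I-R)f_k+J_kc$. By \eqref{eq:fact}, for every $\mu\in\Pi$,
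\[
(I-W_\mu)v_k=(I-P_\mu)f_k+J_k\one.
\]
In particular, $v_k=N_{\mu_k}r_{\mu_k}$ for $k\ge1$. Put $\Delta_k=N_{\mu^*}r_{\mu^*}-v_k$. Using also $gv_k=J_k$ and $gN_{\mu^*}=\pi^*$, we get
\begin{equation}\label{eq:ids}
(I-W_{\mu_{k+1}})(v_{k+1}-v_k)=p_k,\qquad (I-W_*)\Delta_k=a_k,\qquad g\Delta_k=J^*-J_k.
\end{equation}

\begin{lemma}\label{lem:step}
If $\zeta\in\Real$ and $p_k+\zeta\one\ge0$, then $\Delta_{k+1}\le\Delta_k-(p_k+\zeta\one)+\zeta c$.
\end{lemma}
\begin{proof}
Let $N=N_{\mu_{k+1}}$. By \eqref{eq:ids} and $N\one=c$, we have $\Delta_k-\Delta_{k+1}=Np_k=N(p_k+\zeta\one)-\zeta c$. The claim follows from $N\ge I$.
\end{proof}

Combining the lemma with \eqref{eq:adv} and \eqref{eq:ids} gives
\[
\Delta_{k+1}\le\Delta_k-a_k+\eta_kc=W_*\Delta_k+\eta_kc.
\]
Since $W_*$ and $g$ are nonnegative, we may iterate this inequality and multiply by $g$. The initial term is $gW_*^{k+1}\Delta_0=\pi^*W_*^{k+1}a_0\le\omega_{k+1}\max A_0$. Hence
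\begin{equation}\label{eq:unrolled}
J^*-J_{k+1}\le\omega_{k+1}\max A_0+\sum_{j=0}^k\omega_j\,\eta_{k-j}.
\end{equation}
As $\max A_0=\spn(\T h_0-h_0)$ and $\omega_{k+1}\le\omega_k$, this proves \eqref{eq:main}.

The last assertion follows from the usual mismatch argument. We have $\pi_{\mu_{k+1}}\ge\pi^*/\chi$ and $\pi^*a_k=J^*-J_k$, so \eqref{eq:adv} gives
\[
J_{k+1}-J_k=\pi_{\mu_{k+1}}p_k\ge\frac{\pi^*A_k}{\chi}-\eta_k\ge\frac{J^*-J_k}{\chi}-\eta_k.
\]
Iterate this inequality, and note that $J^*\ge J_0$ because a policy that is greedy for $h_0$ has average reward at least $J_0$. \qed

\medskip
Corollary~\ref{cor:asymp} follows from \eqref{eq:weights}, \eqref{eq:main} and Lemma~\ref{lem:bounds}.

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions there are two actions. The \emph{margin} at a state, for a vector $h$, is the value of $r+Ph$ under the first action minus its value under the second.

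\paragraph{Part (a).}
Let $\alpha=1-1/H$, $\eta=\epsilon+2\alpha\delta$ and $b_i=H(1-\alpha^i)\eta$. The states are $0,\dots,L$. Each step restarts at $L$ with probability $1-\alpha$. Otherwise, at a state $i\ge1$, the first action moves to $i-1$ and the second stays at $i$. Their rewards are $0$ and $-b_i$. At state $0$, both actions have reward $0$ and stay there unless a restart occurs. Then $J^*=0$ and $d=\alpha$. Assumption~\ref{as:main} holds with $z=L$, and $\kappa\le H$ by Lemma~\ref{lem:bounds}(b).

Let $\mu^{(s)}$ use the second action at $s$ only. By Section~\ref{sec:disc}, its relative value function equals $0$ at $i<s$ and $-H\alpha^{i-s}b_s$ at $i\ge s$. Its average reward is $-\alpha^{L-s}b_s$. For this relative value function, the margin is nonnegative at $i\le s$ and equals $b_i-\alpha^{i-s}b_s=b_{i-s}\ge0$ at $i>s$. At $s+1$ it is $b_1=\eta$.

If $s<L$, let the evaluation error be $-\delta$ on $\{i\le s\}$ and $+\delta$ on $\{i>s\}$. Only the margin at $s+1$ changes, and it becomes $\eta-2\alpha\delta=\epsilon$. So $\mu^{(s+1)}$ may follow $\mu^{(s)}$. If $s=L$, evaluate exactly; then $\mu^{(0)}$ is greedy. Starting from $h_0=0$, the algorithm can therefore cycle through $\mu^{(0)},\dots,\mu^{(L)}$ forever. The largest gap in the cycle is $b_L$. \qed

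\paragraph{Part (b).}
Let $q=3/t\le3/4$ and $\rho=2q\Gamma_0\le q/3$. The states are the ring $\mathbb{Z}_3$ and one further state $z$, and the actions are $+1$ and $-1$. From a ring state $s$, action $a$ leads to $z$ with probability $\rho$, and to each of $s$ and $s+a$ with probability $(1-\rho)/2$. From $z$, either action leads to each ring state with probability $q/3$ and stays at $z$ otherwise. Every policy induces an irreducible chain with positive diagonal, and $d=(1-\rho)/2\ge3/8$.

Any two transition rows from ring states share mass at least $\rho+(1-\rho)/2\ge1/2$. A row from the ring and the row from $z$ share mass at least $2q/3=2/t$. Thus $\bar d\le1-2/t$, and $\tmix\le t$ because $(1-2/t)^t<1/4$. Under every policy, the ring has stationary mass $w=q/(q+\rho)\ge3/4$, and $z$ has mass $2\Gamma_0/(1+2\Gamma_0)\ge\Gamma_0$. Hence $\Gamma\ge\Gamma_0$.

Put $\xi=(1-\rho)/(1+\rho)$ and $M=\eta/(1-\xi)$. Action $-1$ at a ring state has reward $-M$, and all other rewards are $0$, so $J^*=0$. Let $\mu^{(i)}$ play $-1$ at the ring state $i$ only, and let $f=\frac{1+\rho}{2}h_{\mu^{(2)}}$. On the ring, the Bellman equation reads, for some constant $b$,
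\[
f(0)=\xi f(1)+b,\qquad f(1)=\xi f(2)+b,\qquad f(2)=-M+\xi f(1)+b.
\]
Hence $f(0)-f(2)=M$ and $f(1)-f(2)=M/(1+\xi)$. The margin at $s$ is $M+\xi\big(f(s+1)-f(s-1)\big)$. It is nonnegative at states $0$ and $2$, and it equals $M(1-\xi)=\eta$ at state $1$.

Let the evaluation error be $+\delta$ at state $0$, $-\delta$ at state $2$, and zero elsewhere. The margins at $0$ and $2$ increase by $d\delta$, and the margin at $1$ becomes $\eta-2d\delta=\epsilon$. So $\mu^{(1)}$ may follow $\mu^{(2)}$. Take $h_0$ to be this perturbed vector. By rotational symmetry, the algorithm can cycle through $\mu^{(1)},\mu^{(0)},\mu^{(2)}$ forever, and these policies have the same average reward.

It remains to compute $\pi=\pi_{\mu^{(2)}}$. The flow from $z$ into each ring state is $\rho w/3$, so the balance equations at states $0$ and $2$ are
\[
\pi(0)=(1-\xi)w/3,\qquad \pi(2)=(1-\xi)w/3+\xi\pi(1).
\]
Together with $\pi(0)+\pi(1)+\pi(2)=w$, they give $\pi(2)=\frac{w(1+\xi+\xi^2)}{3(1+\xi)}\ge\frac14$. Every iterate therefore has gap
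\[
M\pi(2)\ge\frac{(1+\rho)\eta}{8\rho}\ge\frac{t\,\eta}{48\,\Gamma_0}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:span}}

Since $\bar d<1$, the MDP is unichain. We use $f_k$, $A_k$ and $p_k$ from Section~\ref{sec:proofmain}; inequality \eqref{eq:adv} did not require Assumption~\ref{as:main}. Let $m_k=\max A_k$ and $x=f_{k+1}-f_k$. Then $-\eta\one\le p_k\le m_k\one$ and
\[
x=P_{\mu_{k+1}}x+p_k-(J_{k+1}-J_k)\one,
\]
so $\spn(x)\le(m_k+\eta)/(1-\bar d)$. If $\mu'$ is greedy for $f_{k+1}$, then
\[
A_{k+1}=\T_{\mu'}f_k-\T_{\mu_{k+1}}f_k+(P_{\mu'}-P_{\mu_{k+1}})x\le\big(\eta+\bar d\,\spn(x)\big)\one.
\]
Hence $m_{k+1}\le(\bar d\,m_k+\eta)/(1-\bar d)$. For $\bar d<1/2$, this gives $\limsup_km_k\le\eta/(1-2\bar d)$. Finally, $J^*-J_k=\pi^*a_k\le m_k$. \qed

\subsection{Proofs from Section 4}

We use the notation of Section~\ref{sec:proofmain}, now with $(f_k,J_k)=(h_{\mu_k},J_{\mu_k})$ for all $k\ge0$. Then $\max A_0=B_0$, and \eqref{eq:ids} and Lemma~\ref{lem:step} remain valid. For every policy $\mu$,
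\[
(\T_\mu f_k-f_k)(s)-J_k=\sum_a\big(\mu(a|s)-\mu_k(a|s)\big)Q_{\mu_k}(s,a).
\]
Replacing $Q_{\mu_k}$ by $Q_k$ changes the difference between the averages under any two action distributions by at most $2\delta_k$.

\subsubsection{Proof of Proposition~\ref{prop:rl}}
By the last observation, \eqref{eq:adv} holds on every sample path with $\eta_k=\epsilon_k+2\delta_k$. So does \eqref{eq:unrolled}. Set $k=T-1$ and take expectations, noting that the weights $\omega_j$ are deterministic. \qed

\subsubsection{Proof of Corollaries~\ref{cor:greedy} and~\ref{cor:soft}}
For the greedy update, $\epsilon_k\le2B/\beta$. The softmax distribution maximizes the mean of $Q_k(s,\cdot)$ plus $1/\beta$ times the entropy, so comparing it with a point mass gives $\epsilon_k\le\log|\A|/\beta$. Substitute these bounds into Proposition~\ref{prop:rl} and use \eqref{eq:weights}. \qed

\subsubsection{Proof of Corollary~\ref{cor:md}}
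As in \cite{Xiao22,AE26}, we start from the three-point identity. Taking logarithms in the update rule shows that, at each state and for every action distribution $\nu$,
\[
\beta_k\langle Q_k,\mu_{k+1}-\nu\rangle=\KL(\mu_{k+1}\|\mu_k)+\KL(\nu\|\mu_{k+1})-\KL(\nu\|\mu_k).
\]
Let $D_k(s)=\KL(\mu^*(\cdot|s)\,\|\,\mu_k(\cdot|s))\ge0$. The choices $\nu=\mu_k(\cdot|s)$ and $\nu=\mu^*(\cdot|s)$ give
\[
p_k+2\delta_k\one\ge0,\qquad p_k+2\delta_k\one\ge a_k-(D_k-D_{k+1})/\beta_k.
\]
Average these inequalities with weights $1-\theta$ and $\theta$, and apply Lemma~\ref{lem:step} with $\zeta=2\delta_k$. With $V=(1-\theta)I+\theta W_*$, we get
\[
\Delta_{k+1}\le V\Delta_k+\theta(D_k-D_{k+1})/\beta_k+2\delta_kc.
\]
Let $\bar\omega_j=\pi^*V^j\one=gV^jc$. The binomial theorem and \eqref{eq:weights} give $\bar\omega_j\le(1-\theta/K)^j$, and $\sum_j\bar\omega_j=\pi^*(I-V)^{-1}\one=\kappa/\theta$. Put $y_k=\theta gV^{T-1-k}/\beta_k\ge0$. Iterating the recursion and multiplying by $g$ yields
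\[
J^*-J_T\le\bar\omega_TB_0+\sum_{k=0}^{T-1}y_k(D_k-D_{k+1})+2\sum_{j=0}^{T-1}\bar\omega_j\,\delta_{T-1-j}.
\]
Since $y_{k-1}=y_kV/(1-\theta)\ge y_k$, summation by parts bounds the middle sum by $y_0D_0$. We have $D_0=\log|\A|\,\one$ and $\theta g\le\pi^*$, so $y_0D_0\le\bar\omega_{T-1}\log|\A|/\beta_0$. Taking expectations completes the proof. \qed

\end{document}
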